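# Off-Policy Evaluation in Partially Observable Environments with an Incomplete Past

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in Partially Observable Markov Decision Processes (POMDPs) whose behavior policy acts on the hidden state. The evaluation theorem of Tennenholtz, Mannor and Shalit and its later extensions need the logged past to be a complete proxy for that state, or to support a bridge function. When transitions pass through $d$ latent modes, these conditions generically allow fewer than $2d$ hidden states. We give an evaluation formula that needs neither condition, and we determine how many hidden states any method can handle. Suppose there are $A\ge2$ actions, $R\ge 2$ reward values, $K$ behavior policies in use with $Kd\ge2$, and at least as many observations as states. Policy values are then identified in almost every such POMDP if and only if the number of hidden states is at most
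$$K(ARd^2-A-d+1)-A(R+d-2).$$
Our formula attains this bound. From two states above it, every evaluation policy is unidentified in almost every model. A similar dichotomy holds with fewer observations than states.

## 1 Introduction

In Reinforcement Learning, off-policy evaluation (OPE) uses trajectories recorded under one policy to predict the return of another. If the recording policy reacted to a state that is missing from the log, that state confounds actions and outcomes. Even unlimited data may then fail to determine the answer.

Tennenholtz, Mannor and Shalit (2020, Theorem 1) showed that evaluation is possible when there are at least as many observations as hidden states and the matrices $P^b(Z_t\mid a_t,Z_{t-1})$ are invertible. Later work allows longer histories and futures, continuous spaces and bridge functions. It keeps the requirement that the past be rich enough to stand in for the hidden state. **No length of history meets this requirement when the transition kernel has low rank.** We ask how much can be evaluated without it.

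Section 2 sets up the problem. In Section 3, Theorem 1 gives an evaluation formula under a condition strictly weaker than invertibility, and strictly weaker than its extension to full histories by Nair and Jiang (2021). Section 4 contains our main result, Theorem 2, which finds the exact number of hidden states up to which low-rank POMDPs can generically be evaluated. Below this threshold Theorem 1 applies, and above it no method does. Theorem 3 treats models with fewer observations than states. Section 5 explains why bridge functions do not reach this range.

Two examples show how the past can be incomplete.

**Chronic care:** A clinician responds to the detailed condition of a patient on the day of a visit, but only the stage of the disease carries over to the next visit. With ten stages, a complete past allows ten hidden conditions. With four treatments and a binary outcome, Theorem 2 allows 747.

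**Changing protocols:** A triage desk meets an unrelated case at each step, so the past says nothing about the current case. If its protocol changes over time, evaluation is still possible, and the admissible number of hidden states grows linearly with the number of protocols.

Our positive results draw on the uniqueness theory of tensor decompositions. The negative results need a separate argument, because a causal effect can be identified even when the latent model is not (Miao, Geng and Tchetgen Tchetgen 2018). We show that in generic low-rank POMDPs the two are lost together, whichever policy is evaluated.

## 2 Preliminaries

### Partially Observable Markov Decision Process

The hidden states $\mathcal U$, observations $\mathcal Z$, actions $\mathcal A$ and reward values $\mathcal R\subset[0,1]$ form finite sets. Write $S=|\mathcal U|$, $A=|\mathcal A|\ge2$ and $R=|\mathcal R|$.

State $u$ emits an observation with law $o_u$, the $u$-th column of a matrix $O$. After action $a$, the reward has law $\rho_{u,a}$ and the next state has law $T_a(\cdot,u)$. These draws are independent, and deterministic rewards are a special case. The initial state has law $\nu_0$.

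A logged trajectory is
$$z_{-1},\ (z_t,a_t,r_t)_{t=0}^{L},\ z_{L+1},$$
where the earlier observation $z_{-1}$ is independent of the rest given $u_0$.

### Policy Evaluation

A *behavior policy* $\pi_b^{(t)}(a\mid u_t)$ depends on the time and the hidden state. An *evaluation policy* $\pi_e^{(t)}(a\mid h_t^o)$ depends on $h_t^o=(z_0,a_0,\dots,z_t)$. They induce laws $P^b$ and $P^e$. For $\gamma\in(0,1]$, the value of $\pi_e$ is $v(\pi_e)=\mathbb E^e\sum_{t=0}^L\gamma^tr_t$. A *model* is a POMDP together with a behavior policy.

**Definition 1 (identification).** The value $v(\pi_e)$ is *identified* at a model with $S$ hidden states if it is the same in every model that has at most $S$ hidden states and gives the same law to the logged trajectory.

The competing models may have any transition kernel and any time-dependent behavior policy. The earlier rank conditions also presuppose a bound on $S$.

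### Vector Notations

Capital letters inside a probability index rows and columns. For example, $P^b(X_t,a,Z_t)$ has entries $P^b(x_t=x,a_t=a,z_t=z)$. We write $B^+$ for the pseudoinverse of $B$, $\operatorname{col}B$ for its column space, and $\mathbf 1$ for a vector of ones.

## 3 Policy Evaluation for POMDPs

We look for signed weights on the current observation that make the data look as if they came from a single hidden state.

Let $x_0=z_{-1}$. For $t\ge1$, let $x_t$ be the whole log before $z_t$, or any function of it that determines $(z_{t-1},a_{t-1})$. Define the observable matrices
$$J_t\big((x,a,r,z'),z\big)=P^b(x_t=x,\,z_t=z,\,a_t=a,\,r_t=r,\,z_{t+1}=z').$$
Stack $J_0,\dots,J_L$ vertically into a matrix $J$, and let $\mathcal G\subset\mathbb R^{\mathcal Z}$ be its row space.

**Definition 2 (pure weights).** A vector $g\in\mathcal G$ is *pure* if, for all $t$,
$$(J_tg)(x,a,r,z')=\mu_t(x)\,\pi^g_t(a)\,\rho_a(r)\,\psi_a(z'),\tag{1}$$
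where each $\mu_t$ is nonnegative and nonzero, and $\pi_t^g,\rho_a,\psi_a$ are probability vectors.

**Assumption 1.**

1. $P^b(u_t=u,a_t=a)>0$ for all $t,u,a$.
2. $\operatorname{rank}J=S$.
3. For every $t$ and $a$ there is a matrix $H_{t,a}$, vanishing on $\mathcal G^\perp$, such that $\pi^g_t(a)H_{t,a}g=g$ for all pure $g$.

The last two conditions involve only $S$ and the logged law. The matrix $H_{t,a}$ acts as an inverse propensity weight. Let $C_t(z,a,r)$ be the matrix whose $(z',x)$ entry is $(J_tH_{t,a})((x,a,r,z'),z)$, and put
$$W_t(z,a,r)=C_t(z,a,r)\,P^b(Z_t,X_t)^+ .$$

**Theorem 1 (POMDP Evaluation with Pure Weights).** *Suppose Assumption 1 holds. For every evaluation policy, every $t\le L$ and every $\tau=(z_0,a_0,r_0,\dots,z_t,a_t,r_t)$,*
$$P^e(\tau)=\Big(\prod_{i=0}^t\pi_e^{(i)}(a_i\mid h_i^o)\Big)\,\mathbf 1^\top W_t(z_t,a_t,r_t)\cdots W_0(z_0,a_0,r_0)\,P^b(Z_0).$$

*Proof.* See Appendix A. ∎

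Summing over $\tau$ gives $P^e(r_t)$, and hence $v(\pi_e)$. If $z_{L+1}$ is not logged, it can be summed out of (1) and of $W_L$, since only $\mathbf 1^\top W_L$ is used.

**Proposition 1.** *If $P^b(X_t,a,Z_t)$ has rank $S$ for all $t$ and $a$, then Assumption 1 holds with $H_{t,a}=P^b(X_t,a,Z_t)^+P^b(X_t,Z_t)$.*

*Proof.* See Appendix A. ∎

Theorem 1 therefore covers every model covered by Theorem 1 of Tennenholtz et al., or by the one-step and multi-step history theorems of Nair and Jiang. The next section measures how much further it goes.

## 4 Low-Rank POMDPs

We now let only a coarse summary of the state persist from one step to the next.

**Definition 3.** Let $d\le\min(S,|\mathcal Z|)$, and fix a surjective schedule $k:\{0,\dots,L\}\to\{1,\dots,K\}$. A *low-rank model* has a hidden mode $s_t\in\{1,\dots,d\}$ and evolves by
$$(s_0,z_{-1})\sim\Gamma_0,\qquad u_t\sim M(\cdot,s_t),\qquad a_t\sim\pi_{k(t)}(\cdot\mid u_t),\qquad s_{t+1}\sim\phi_{u_t,a_t}.$$
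Its parameter $\theta=(\Gamma_0,M,\phi,O,\rho,\pi_1,\dots,\pi_K)$ ranges over a product $\Theta$ of open probability simplices, equipped with Lebesgue measure.

Thus $T_a(\cdot,u)=M\phi_{u,a}$. A stationary behavior policy has $K=1$, and a fully time-dependent one has $K=L+1$. Define
$$S^*=K(ARd^2-A-d+1)-A(R+d-2).\tag{2}$$

### Policy Evaluation for Low-Rank POMDPs

**Theorem 2 (Exact Evaluation Threshold).** *Assume $|\mathcal Z|\ge S$ and $R\ge2$.*

*(a) Let $S\le S^*$. For almost every $\theta$, Assumption 1 holds and the values of all evaluation policies are identified. Moreover, $J$ determines the model, among all models with at most $S$ states, up to relabeling the states.*

*(b) Let $S=S^*+1$ and $Kd\ge2$. For every evaluation policy, $v(\pi_e)$ is unidentified on a nonempty open subset of $\Theta$.*

*(c) Let $S\ge S^*+2$. For every evaluation policy, $v(\pi_e)$ is unidentified at almost every $\theta$.*

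*In (b) and (c) the competing model can be taken in $\Theta$.*

*Proof.* See Appendix A. ∎

The only case omitted is $K=d=S=1$, which has no confounding. The table compares (2) with the number of states that a complete past allows.

| $d$ | $A$ | $R$ | $K$ | Complete past | $S^*$ |
|---|---|---|---|---|---|
| 2 | 2 | 2 | 1 | 2 | 9 |
| 10 | 4 | 2 | 1 | 10 | 747 |
| 10 | 4 | 2 | 5 | 10 | 3895 |
| 1 | 4 | 2 | 5 | 1 | 16 |

When $d=1$ the hidden states are i.i.d., a case in which Tennenholtz et al. call for an extra proxy. Here $S^*=(K-1)A(R-1)$. Extra information is thus necessary under a stationary behavior policy, but not always under a time-dependent one.

Part (a) also has a version that assumes nothing about rewards. If $S$ is at most the value of (2) at $R=1$, its conclusions hold for *every* reward kernel, deterministic ones included, and for almost every choice of the other parameters. For $K=1$ this bound is $(d-1)(Ad-1)$.

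The low rank need not be exact. Given $n$ independent trajectories, fit a model with $S$ states to the empirical version of $J$ by least squares, and let $\hat v$ denote values in the fitted model.

**Proposition 2 (Estimation).** *In the setting of Theorem 2(a), almost every $\theta$ has a neighborhood $\mathcal N$ in the set of all models with $S$ states, and a constant $c$, such that every model in $\mathcal N$ satisfies*
$$\mathbb E\sup_{\pi_e}|\hat v(\pi_e)-v(\pi_e)|\le c/\sqrt n .$$

*Proof.* See Appendix A. ∎

If $d<S=|\mathcal Z|$, the neighborhood contains full-rank POMDPs in which the inverses of $P^b(Z_t\mid a_t,Z_{t-1})$ are arbitrarily large. The same constant serves all of them.

### Fewer Observations than States

For a stationary behavior policy we can also drop the assumption $|\mathcal Z|\ge S$. Let $\mathcal V$ be the Zariski closure of the set of arrays
$$o\otimes m\otimes(\rho_a\otimes\phi_a)_{a\in\mathcal A},\qquad o\in\mathbb C^{\mathcal Z},\quad m,\phi_a\in\mathbb C^d,\quad \rho_a\in\mathbb C^{\mathcal R}.$$
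This cone has dimension $D'=|\mathcal Z|+d+A(R+d-1)-2$ and spans a space of dimension $N'=|\mathcal Z|ARd^2$. Let $\kappa$ be the largest number of general points of $\mathcal V$ whose tangent spaces are linearly independent. It depends only on $|\mathcal Z|,d,A,R$, and can be computed from the rank of a Jacobian at a random point.

**Theorem 3 (Evaluation with Few Observations).** *Assume $K=1$ and $d,R\ge2$.*

*(a) If $S<\kappa$, then for almost every $\theta$ the values of all evaluation policies are identified.*

*(b) If $S>\kappa$, then for every evaluation policy, $v(\pi_e)$ is unidentified at almost every $\theta$.*

*Proof.* See Appendix A. ∎

Clearly $\kappa\le N'/D'$. Taveira Blomenhofer and Casarotti (2023) show that an irreducible invariant cone of dimension $D'$, in an irreducible group representation of dimension $N'$, has independent tangent spaces at up to $N'/D'-D'$ general points. This applies to $\mathcal V$, with the group generated by changes of basis in the factors and permutations of the actions. For $|\mathcal Z|=d$ and fixed $A,R$ it gives
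$$\kappa=\frac{AR}{A+2}\,|\mathcal Z|^2+O(|\mathcal Z|).$$
The number of hidden states can therefore be quadratic in the number of observations.

## 5 Bridge Functions and their Limitations in Low-Rank Environments

In a low-rank model,
$$P^b(U_t,X_t)=M\Gamma_t,\tag{3}$$
where $\Gamma_t$ is the joint law of $(s_t,x_t)$. This matrix has rank at most $d$ however much history $x_t$ contains. Every rank or completeness condition that asks the past to resolve all $S$ states therefore fails once $S>d$.

Bennett and Kallus (2024) and Shi et al. (2022) replace completeness by the existence of bridge functions. With the past as the action-side proxy, they need a function $q$ such that
$$\mathbb E\big[q(x_t)\,1\{a_t=a,\ u_t=u\}\big]=P^e(u_t=u)\quad\text{for all }u.\tag{4}$$
On the left, $a_t$ follows the behavior policy, and the earlier actions follow either policy.

For $S\ge2d$, equation (4) has no solution at almost every $\theta$. To see this, put $\Delta=\operatorname{diag}(\pi_b^{(t)}(a\mid u))_u$. The left side of (4) lies in $\operatorname{col}(\Delta M)$, and the right side is a nonzero vector of $\operatorname{col}M$. So it suffices that $[M,\ \Delta M]$ have rank $2d$. This holds when $M$ consists of two copies of $I_d/2$ above zero rows, and $\Delta$ equals $1/3$ on the first copy and $2/3$ on the second. Some minor of order $2d$ is thus a nonzero polynomial in $\theta$, which proves the claim.

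## 6 Related Work

**POMDPs:** Products of observable matrices, as in Theorem 1, are standard in spectral learning (Hsu, Kakade and Zhang 2012). Transitions through latent modes are a standard form of low-rank dynamics (Agarwal et al. 2020). Zhang and Jiang (2025) study OPE when the behavior policy depends only on observed variables, so that there is no confounding.

**Off-Policy Evaluation:** The closest works are Tennenholtz et al. (2020) and Nair and Jiang (2021). The latter also treat observations of deficient rank, using multi-step futures and distinct reward probabilities. Theorem 1 does not contain that result, which still needs a past of rank $S$. Bridge functions and completeness underlie the nonparametric results of Bennett and Kallus (2024), Shi et al. (2022), Miao, Qi and Zhang (2022) and Lu et al. (2022). Kuang et al. (2025) give finite-sample bounds under rank conditions. We know of no earlier sharp threshold for this problem.

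**Causal Inference:** Recovering a confounder from three conditionally independent views goes back to Kruskal (1977). It was developed by Allman, Matias and Rhodes (2009), Kuroki and Pearl (2014) and Deaner (2022). Guo, Ogburn and Shpitser (2025) compare it with bridge equations. Applied to $x_t$, $z_t$ and $(a_t,r_t,z_{t+1})$, Kruskal's condition reaches at most $d+ARd-2$ states, which is linear in $d$.

**Tensor Decomposition:** Searching for rank-one combinations of slices is a known technique when one factor has full rank (De Lathauwer 2006), and pure weights adapt it. For $K=R=1$, the algebraic step of Theorem 2(a) is the known generic uniqueness bound $(d-1)(Ad-1)$ (Bocci, Chiantini and Ottaviani 2014; Domanov and De Lathauwer 2015). The algebraic step of Theorem 3(a) is due to Massarenti and Mella (2024). What we add is the reduction of OPE to the geometry of a single state, with rewards and time steps used jointly, and the matching impossibility results for every policy.

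## 7 Conclusion and Future Work

A complete past is not necessary for evaluation under confounding. When transitions pass through $d$ modes, the number of hidden states that can be handled is quadratic in $d$, and (2) gives it exactly when $|\mathcal Z|\ge S$.

Some questions remain. The impossibility results concern generic reward kernels, and deterministic rewards may have other thresholds. Theorem 3 leaves $S=\kappa$ undecided. Finding the pure weights means solving polynomial equations, and we bound neither the running time nor the constant in Proposition 2.

## References

- Agarwal, Kakade, Krishnamurthy and Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Bennett and Kallus (2024). Proximal reinforcement learning. *Operations Research*; arXiv:2110.15332.
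- Bocci, Chiantini and Ottaviani (2014). Refined methods for the identifiability of tensors. *Ann. Mat. Pura Appl.* 193.
- Chiantini and Ciliberto (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.
- Deaner (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
- De Lathauwer (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.* 28.
- Domanov and De Lathauwer (2015). Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. *SIAM J. Matrix Anal. Appl.* 36.
- Guo, Ogburn and Shpitser (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.
- Hsu, Kakade and Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78.
- Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
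- Kuang, Wang, Zhou and Qi (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Kuroki and Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Lu, Min, Wang and Yang (2022). Pessimism in the face of confounders. arXiv:2205.13589.
- Massarenti and Mella (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*; arXiv:2210.13524.
- Miao, Geng and Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Miao, Qi and Zhang (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*.
- Nair and Jiang (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, Uehara, Huang and Jiang (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
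- Taveira Blomenhofer and Casarotti (2023). Nondefectivity of invariant secant varieties. arXiv preprint.
- Tennenholtz, Mannor and Shalit (2020). Off-policy evaluation in partially observable environments. *AAAI*; arXiv:1909.03739.
- Zhang and Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.

## Appendix A: Main Results

### Proof of Theorem 1

Given $u_t$, the variables $x_t$, $z_t$ and $(a_t,r_t,z_{t+1})$ are independent. Hence in every model
$$J=VO^\top,\qquad V\big((t,x,a,r,z'),u\big)=P^b(x_t=x,u_t=u)\,\pi_b^{(t)}(a\mid u)\,\rho_{u,a}(r)\,(OT_a)(z',u).\tag{5}$$
Since $\operatorname{rank}J=S$, both factors have full column rank and $\mathcal G=\operatorname{col}O$. Let $(g_u)$ be the basis of $\mathcal G$ dual to $(o_u)$. Then $Jg_u$ is column $u$ of $V$. By positivity, $g_u$ is pure with $\pi_t^{g_u}=\pi_b^{(t)}(\cdot\mid u)$.

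The projection of the coordinate vector $e_z$ onto $\mathcal G$ is $\sum_uo_u(z)g_u$. Therefore
$$H_{t,a}e_z=\sum_u\frac{o_u(z)}{\pi_b^{(t)}(a\mid u)}\,g_u .$$
Put $P_t=P^b(U_t,X_t)$ and $E(z,a,r)=T_a\operatorname{diag}\big(o_u(z)\rho_{u,a}(r)\big)_u$. The last display and (5) give $C_t(z,a,r)=OE(z,a,r)P_t$. Also $P^b(Z_t,X_t)=OP_t$.

If $b\in\operatorname{col}P_t$, then $OP_t(OP_t)^+Ob=Ob$, and the leading $O$ can be cancelled. Thus
$$W_t(z,a,r)\,Ob=OE(z,a,r)\,b\qquad(b\in\operatorname{col}P_t).\tag{6}$$

The columns of $P_0$ sum to $\nu_0$. For $t\ge1$, sums of columns of $P_t$ give the columns of
$$T_a\operatorname{diag}\big(P^b(u_{t-1}=u,a_{t-1}=a)\big)_u\,O^\top .$$
The diagonal factor is invertible and $O^\top$ is onto, so
$$\operatorname{col}T_a\subset\operatorname{col}P_t\qquad(t\ge1,\ a\in\mathcal A).\tag{7}$$
We may therefore apply (6) repeatedly, starting from $P^b(Z_0)=O\nu_0$. Since $\mathbf 1^\top O=\mathbf 1^\top$, the matrix product in the theorem equals
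$$\mathbf 1^\top E(z_t,a_t,r_t)\cdots E(z_0,a_0,r_0)\,\nu_0 .$$
Multiplied by the policy factors, this is $P^e(\tau)$ written as a sum over hidden paths. ∎

### Proof of Proposition 1

We have $P^b(X_t,a,Z_t)=P_t^\top\operatorname{diag}(\pi_b^{(t)}(a\mid u))_u\,O^\top$, so rank $S$ forces positivity. The rows of this matrix are sums of rows of $J$, and $\operatorname{rank}J\le S$ by (5). Hence $\operatorname{rank}J=S$ and both row spaces equal $\mathcal G$.

For pure $g$, equation (1) gives $P^b(X_t,a,Z_t)g=\pi_t^g(a)P^b(X_t,Z_t)g$. Applying $P^b(X_t,a,Z_t)^+$ yields $g=\pi_t^g(a)H_{t,a}g$. Finally, $H_{t,a}$ vanishes on $\mathcal G^\perp$ because $P^b(X_t,Z_t)$ does. ∎

### Proof of Theorem 2

Let $m_u\in\mathbb R^d$ be row $u$ of $M$. The *type* of state $u$ is the array
$$y_u(i,k,a,r,j)=m_u(i)\,\pi_k(a\mid u)\,\rho_{u,a}(r)\,\phi_{u,a}(j).$$
Let $\mathcal Y_+$ be the set of all such arrays, where $m$ is any positive vector and the other factors are positive probability vectors. Let $\mathcal Y$ be its complex Zariski closure.

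A *configuration* is a tuple $(o_u,y_u)_{u\le S}$ with $o_u>0$ and $y_u\in\mathcal Y_+$. A point of $\Theta$ consists of $\Gamma_0$ and a configuration satisfying
$$\mathbf 1^\top o_u=1\ \text{ for all }u,\qquad \sum_um_u=\mathbf 1.\tag{8}$$
For a nonzero vector $w\ge0$ in $\mathbb R^{\mathcal A}$, define
$$\Psi=\sum_uo_u\otimes y_u,\qquad F_w(y)=(\mathbf 1^\top m)\sum_aw_a\sum_rr\rho_a(r),\qquad \bar F_w=\sum_u(\mathbf 1^\top o_u)F_w(y_u).$$
On $\Theta$, the entries of $\Psi$ are the probabilities $P^b(z_t,a_t,r_t,s_{t+1}\mid s_t)$. So $(\Psi,\Gamma_0)$ determines the logged law. Note also that $\sum_u(\mathbf 1^\top o_u)m_u$ is a marginal of $\Psi$.

The word *general* means outside a proper algebraic subset. Positive parameters are Zariski dense, so statements about general complex points apply to general positive ones. We use the following classical result.

**Trisecant lemma** (Chiantini and Ciliberto 2002, Proposition 2.6). *Let an irreducible complex algebraic cone of dimension $D$ span a space of dimension $N$. If $p\le N-D$, the span of $p$ general points of the cone meets the cone only in multiples of those points.*

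We also need three lemmas, which are proved in Appendix B.

**Lemma 1.** *For $R\ge1$, the set $\mathcal Y_+$ is a manifold and $\mathcal Y$ is an irreducible cone. Both have dimension $D=d+K(A-1)+A(R+d-2)$ and span a space of dimension $N=D+S^*$. If $R\ge2$, the Zariski closure $\hat{\mathcal Y}$ of the points $\hat y=(y,F_w(y))$ is an irreducible cone of dimension $D$ whose span has dimension $N+1$.*

**Lemma 2.** *A property of general configurations holds almost everywhere on $\Theta$ if it is invariant under either of the following groups:*

1. *positive rescalings of the individual vectors $o_u$ and $m_u$;*
2. *the maps $(o_u,m_u)\mapsto(\lambda_uo_u,\Lambda m_u/\lambda_u)$, with $\lambda_u>0$ and $\Lambda$ positive diagonal.*

**Lemma 3.** *For every evaluation policy there is a nonzero $w\ge0$ with the following properties.*

1. *If $\operatorname{rank}\mathrm d(\Psi,\bar F_w)>\operatorname{rank}\mathrm d\Psi$ at general configurations, then $v(\pi_e)$ is unidentified almost everywhere on $\Theta$.*
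2. *Suppose a continuous map from an open subset of $\Theta$ into $\Theta$ preserves $(\Psi,\Gamma_0)$ and changes $\bar F_w$ at some point. Then $v(\pi_e)$ is unidentified on a nonempty open set.*

*In both cases the competing models lie in $\Theta$.*

**Part (a).** Almost everywhere, $O$ has rank $S$ and $M,\Gamma_0,T_a$ have rank $d$. By (3) and (7), every $\Gamma_t$ then has rank $d$. By Lemmas 1 and 2 and the trisecant lemma, we may also assume that the $y_u$ are linearly independent and that their span meets $\mathcal Y$ only in their multiples.

Choose left inverses $B_t$ of $\Gamma_t^\top$ and $Q$ of $OM$. Because $\mathbf 1^\top OM=\mathbf 1^\top$, replacing $Q$ by $Q+e_1(\mathbf 1^\top-\mathbf 1^\top Q)$ ensures $\mathbf 1^\top Q=\mathbf 1^\top$.

For $g\in\mathbb R^{\mathcal Z}$ put $y(g)=\sum_u\langle o_u,g\rangle y_u$. Apply $B_t$ to the index $x$ of $J_tg$, and $Q$ to the index $z'$. By (3) and (5), the result is block $k(t)$ of $y(g)$. Every block occurs, so $\operatorname{rank}J=S$.

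Now let $g\in\mathcal G\setminus\{0\}$ satisfy (1), where we allow $\mu_t=0$. Block $k(t)$ of $y(g)$ equals
$$B_t\mu_t\otimes\big(\pi_t^g(a)\,\rho_a\otimes Q\psi_a\big)_{a}.$$
Summing over $(a,r,j)$ gives $B_t\mu_t=\sum_u\langle o_u,g\rangle m_u$, which does not depend on $t$. Thus $y(g)$ has the form of a type, with possibly signed factors, and so lies in $\mathcal Y$. It must be a multiple of some $y_u$, which means that $g$ is a multiple of $g_u$. Setting $H_{t,a}g_u=g_u/\pi_b^{(t)}(a\mid u)$ verifies Assumption 1.

Next take any model with at most $S$ states and the same $J$, and factor $J=V'O'^\top$ as in (5). It must have exactly $S$ states, and $\operatorname{col}O'=\mathcal G$. The basis dual to the columns of $O'$ satisfies (1), possibly with $\mu_t=0$. Up to order and scaling it is therefore $(g_u)$.

The columns of $O$ and $O'$ sum to one, so after relabeling $O'=O$, and then $V'=V$. The marginals of $V$ give the law of $(z_{-1},u_0)$, the behavior policy, $\rho$ and $OT_a$. Since $O$ is injective, they also give $T_a$. This proves (a).

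For an arbitrary reward kernel, sum $r$ out of (1) and use types with $R=1$. The same argument shows that $\operatorname{rank}J=S$ and that every solution of (1) in $\mathcal G$ is a multiple of some $g_u$. The rest is unchanged.

**Part (c).** Take $w$ from Lemma 3 and a general configuration. The tangent space of $\hat{\mathcal Y}$ at $\hat y_1$ has dimension $D$. Adjoining a general point of $\hat{\mathcal Y}$ raises the dimension by one, until it reaches $N+1$.

Since $D+(S-1)\ge N+1$, this tangent space and $\hat y_2,\dots,\hat y_S$ span the whole space, which contains $(0,1)$. So there are a tangent vector $\dot y_1$ and real numbers $c_u$ with
$$\dot y_1+\sum_{u\ge2}c_uy_u=0,\qquad \mathrm dF_w(\dot y_1)+\sum_{u\ge2}c_uF_w(y_u)=1.$$
Move $y_1$ with velocity $\dot y_1$, move each $o_u$ with $u\ge2$ with velocity $c_uo_1$, and keep the rest fixed. The derivative of $\Psi$ is zero, while that of $\bar F_w$ is $\mathbf 1^\top o_1>0$. Lemma 3(1) applies.

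**Part (b).** Here $S\ge3$, because $Kd\ge2$ implies $S^*\ge2$. We construct an open set of models in which one state can be exchanged for a different one.

*Step 1: four dependent types.* Choose positive probability vectors $\eta_0\ne\eta_1$ on $\mathcal R$. Choose positive probability vectors $\xi_0,\xi_1$ on the modes, distinct if $d\ge2$. For $\alpha,\beta\in\{0,1\}$ define
$$p_{\alpha\beta}(i,k,a,r,j)=\begin{cases}(\alpha+1+1\{k=1\})\,\eta_\alpha(r)\,\xi_\alpha(j),&a=1,\\ (\beta+2-1\{k=1\})\,\eta_\beta(r)\,\xi_\beta(j),&a=2,\\ \eta_0(r)\,\xi_0(j),&a>2.\end{cases}$$
The sum over $(a,r,j)$ does not depend on $k$, so $p_{\alpha\beta}\in\mathcal Y_+$. Moreover,
$$p_{00}=p_{10}+p_{01}-p_{11}.$$

The part of a type with $a=1$ has the form $m\otimes\rho_1\otimes\zeta$, where $\zeta(k,j)=\pi_k(1)\phi_1(j)$. The factors $\rho_1$ of $p_{00}$ and $p_{10}$ are not proportional. Since $Kd\ge2$, neither are their factors $\zeta$. Choose linear forms $f_1$ in $\rho_1$ and $f_2$ in $\zeta$ that vanish at the factors of $p_{00}$ but not at those of $p_{10}$.

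The function $(\mathbf 1^\top m)f_1(\rho_1)f_2(\zeta)$ is linear in the type. It vanishes at $p_{01}$ and not at $p_{10}$. It also vanishes on the tangent space $\mathcal T$ of $\mathcal Y_+$ at $p_{00}$, because two of its factors vanish at that point. Action 2 gives a similar function with the roles of $p_{10}$ and $p_{01}$ exchanged. Hence $\mathcal T$, $p_{10}$ and $p_{01}$ span a space of dimension $D+2$.

*Step 2: the dependence persists.* Set $(y_1,y_2,y_3)=(p_{10},p_{01},p_{11})$ and take $y_4,\dots,y_S$ general. Since $D+2+(S-3)=N$, these types together with $\mathcal T$ span the linear span of $\mathcal Y_+$. The map
$$\mathcal Y_+\times\mathbb R^S\to\operatorname{span}\mathcal Y_+,\qquad(y_0,c)\mapsto y_0-\sum_uc_uy_u,$$
is therefore a submersion at its zero $(p_{00},(1,1,-1,0,\dots,0))$. By the implicit function theorem, all nearby $(y_1,\dots,y_S)$ admit a continuously varying solution of
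$$y_0=\sum_uc_uy_u,\qquad y_0\in\mathcal Y_+,\quad c_1,c_2>0.$$

*Step 3: exchanging a state.* For any such solution,
$$\sum_uo_u\otimes y_u=\frac{o_1}{c_1}\otimes y_0+\sum_{u\ge2}\Big(o_u-\frac{c_u}{c_1}o_1\Big)\otimes y_u.\tag{9}$$
Choose positive $o_u$ with $o_1$ so small that the right side is also a configuration. A map from the second group in Lemma 2 brings the left configuration into the form (8). It preserves the submersion property and the positivity in (9).

On the right side, rescale each observation vector to sum to one and compensate in $m$. The second condition in (8) then holds because $\Psi$ is unchanged. Keeping $\Gamma_0$ fixed, we obtain a continuous map $\theta\mapsto\theta'$ on an open subset of $\Theta$ that preserves $(\Psi,\Gamma_0)$. With $w$ from Lemma 3,
$$\bar F_w(\theta')-\bar F_w(\theta)=\frac1{c_1}\Big(F_w(y_0)-\sum_uc_uF_w(y_u)\Big).$$

If this vanishes, then $\hat y_0=\sum_uc_u\hat y_u$ is a point of $\hat{\mathcal Y}$ with two nonzero coefficients. But $S=(N+1)-D$. By the trisecant lemma for $\hat{\mathcal Y}$ and Lemma 2, for almost every $\theta$ the $\hat y_u$ are independent and their span contains no such point. Lemma 3(2) completes the proof. ∎

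### Proof of Theorem 3

With $K=1$, the cone $\mathcal V$ is the closure of the arrays $o\otimes y$ with $y\in\mathcal Y$. Since $D'>Ad$, we have $\kappa\le N'/D'<|\mathcal Z|dR$. Consequently, for each action $a$ and any collection of at most $\kappa+1$ general states,
$$\text{the arrays }\ o_u\otimes m_u\otimes\rho_{u,a}\ \text{ are linearly independent.}\tag{10}$$

**Part (a).** Combined with Terracini's lemma, Theorem 1.5 of Massarenti and Mella (2024) reads as follows. *Suppose an irreducible nondegenerate projective variety has a nondegenerate Gauss map, and the tangent spaces of its cone at $S+1$ general points are independent. Then a general point of its $S$-th secant variety lies on exactly one $(S-1)$-plane spanned by $S$ points of the variety.*

The tangent space of $\mathcal V$ at a general point $o\otimes y$ is $\mathbb C^{\mathcal Z}\otimes y+o\otimes T_y\mathcal Y$. It contains $\mathbb C^{\mathcal Z}\otimes y'$ only when $y'$ is a multiple of $y$, so it determines $y$ up to scale. Its quotient by $\mathbb C^{\mathcal Z}\otimes y$ then determines $o$ up to scale. The Gauss map is thus generically injective, and the cited theorem applies for $S<\kappa$.

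By dimension, a general $\Psi$ is not a sum of fewer than $S$ points of $\mathcal V$. Since $S\le N'-D'$, the trisecant lemma shows that its unique plane contains no further points of the variety. Hence $\Psi$ has exactly one expression as a sum of at most $S$ points of $\mathcal V$. This property is invariant under the second group in Lemma 2, so it holds for almost every $\theta$.

Let $x_t$ be the whole log before $z_t$, and consider $t\le\min(1,L)$. Almost everywhere $OM$ and $\Gamma_0$ have rank $d$. By (10), the columns of $\Gamma_1$ span the same space as the vectors $\phi_{u,a}$, so $\Gamma_1$ has rank $d$ as well. Define $B_t$ and $Q$ as before.

Take a competing model, marked by primes. Put $\mu'_{t,u}(x)=P'(x_t=x,u_t=u)$ and $\psi'_{u,a}=O'T'_a(\cdot,u)$. Applying $B_t$ and $Q$ to $J_t$ gives
$$\Psi=\sum_uo'_u\otimes B_t\mu'_{t,u}\otimes\big(\pi'^{(t)}(a\mid u)\,\rho'_{u,a}\otimes Q\psi'_{u,a}\big)_a .$$
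By uniqueness, after relabeling we have $O'=O$, $\rho'=\rho$, $\pi'^{(t)}=\pi_1$ and $B_t\mu'_{t,u}=m_u$.

The $o_u$ are distinct, so the relabeling depends neither on $t$ nor on the choice of $B_t$. The last equality therefore holds for every left inverse $B_t$, which forces $\mu'_{t,u}=\Gamma_t^\top m_u$. The two models thus agree on the law of $(x_t,u_t)$. In particular $\nu'_0=\nu_0$, which settles the case $L=0$.

For $L\ge1$, both models satisfy
$$P^b(z_{-1},z,a,r,u_1=u')=\sum_u(\Gamma_0^\top m_u)(z_{-1})\,o_u(z)\,\rho_{u,a}(r)\,\pi_1(a\mid u)\,T_a(u',u),$$
each with its own transition kernel. By (10), $T'_a=T_a$. All policy values therefore agree.

**Part (b).** Take $w$ from Lemma 3 and a general configuration, at which $\mathrm d\Psi$ has maximal rank. By the definition of $\kappa$, there is a direction involving only the first $\kappa+1$ states along which $\dot\Psi=0$ but some $o_u\otimes y_u$ has nonzero derivative.

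Absorb $\pi_1(a\mid u)$ into $\phi_{u,a}$ and drop the normalization of all factors. Then $\bar F_w$ has the form
$$F=\sum_u\zeta(o_u)\,\eta(m_u)\Big(\sum_b\beta_b(\rho_{u,b})\,\delta_b(\phi_{u,b})\Big)\sum_aw_a\frac{\alpha_a(\rho_{u,a})}{\beta_a(\rho_{u,a})},$$
where $\alpha_a(\rho)=\sum_rr\rho(r)$ and the other linear forms add up coordinates.

Apply invertible matrices near the identity to the factors $o$, $m$, $\rho_b$ and $\phi_b$, using the same matrices for every state. This preserves positivity and acts on $\Psi$ by an invertible linear map. It thus preserves both the rank of $\mathrm d\Psi$ and the equation $\dot\Psi=0$. Since $\alpha_a$ and $\beta_a$ are independent, it replaces the forms in $F$ by arbitrary nearby forms.

It suffices to show that $\dot F\ne0$ for some such forms. The rank inequality in Lemma 3(1) then holds at one point where $\mathrm d\Psi$ has maximal rank, and hence at general points.

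Suppose instead that $\dot F=0$ for all nearby forms. Being rational in the forms, $\dot F$ vanishes identically. Fix $a$ with $w_a>0$ and any $b\ne a$. Set $\alpha_{a'}=0$ for $a'\ne a$ and $\delta_{b'}=0$ for $b'\ne b$. Write $q_u=o_u\otimes m_u\otimes\rho_{u,b}\otimes\phi_{u,b}$ and $\rho_u=\rho_{u,a}$. Products of linear forms separate tensors, so identically in $\alpha$ and $\beta$,
$$\sum_u\left[\frac{\dot q_u\,\alpha(\rho_u)+q_u\,\alpha(\dot\rho_u)}{\beta(\rho_u)}-\frac{q_u\,\alpha(\rho_u)\,\beta(\dot\rho_u)}{\beta(\rho_u)^2}\right]=0 .$$

The $\rho_u$ are pairwise nonproportional. Fix $u$, multiply by $\beta(\rho_u)^2$, and let $\beta$ approach a general form vanishing at $\rho_u$. This gives $\beta(\dot\rho_u)=0$ for all such forms, so $\dot\rho_u$ is a multiple of $\rho_u$. The $u$-th term then equals $\dot q_u\alpha(\rho_u)/\beta(\rho_u)$. Multiplying by $\beta(\rho_u)$ and taking the same limit gives $\dot q_u=0$.

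Thus every action block $b\ne a$ of $o_u\otimes y_u$ has derivative zero, and $o_u$, $m_u$, $\rho_{u,a}$ move only along themselves. The derivative of block $a$ is then $o_u\otimes m_u\otimes\rho_{u,a}\otimes\chi_u$ for some vector $\chi_u$. These derivatives sum to zero, so (10) gives $\chi_u=0$. Every $o_u\otimes y_u$ therefore has derivative zero, a contradiction. ∎

### Proof of Proposition 2

Regard $J$ as a polynomial function on the compact set of all models with $S$ states. We first show that its differential at $\theta$ is injective.

Suppose $\dot J=0$. The matrix $OP_t$ is a marginal of $J_t$, so $\dot P_t=\dot M\Gamma_t$ with $\dot M=-O^+\dot OM$, which does not depend on $t$. Choose one time step for each $k$, and apply the fixed matrices $B_t$ and $Q$ from the proof of Theorem 2(a). This gives
$$\sum_u(\dot o_u\otimes y_u+o_u\otimes\dot y_u)=0,$$
with each $\dot y_u$ tangent to $\mathcal Y_+$ at $y_u$. Contracting with $g_u$ places $\dot y_u$ in the span of the types.

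Since $D+S-1\le N$, for almost every $\theta$ the tangent space at $y_u$ meets the span of the other types only at zero. Hence $\dot y_u=\lambda_uy_u$, and then $\dot o_u=-\lambda_uo_u$. As $\mathbf 1^\top\dot o_u=0$, we get $\dot O=0$ and $\dot V=0$. Near $\theta$ all parameters are smooth functions of $(O,V)$, so their derivatives vanish.

On a small ball around $\theta$, the distance between two models is therefore at most a constant times the distance between their matrices $J$. Outside this ball and its relabelings, $J$ stays a positive distance from $J(\theta)$, by Theorem 2(a) and compactness. So for $\theta'$ in a smaller ball $\mathcal N$ and any model $\theta''$, the distance between them, up to relabeling, is at most $c_1\|J(\theta')-J(\theta'')\|$.

If the data come from $\theta'$, the least-squares fit $\hat\theta$ satisfies $\|J(\hat\theta)-J(\theta')\|\le2\|\hat J-J(\theta')\|$. In the Frobenius norm, the right side has expectation at most $2\sqrt{(L+1)/n}$. Coupling two POMDPs one draw at a time shows that values are Lipschitz in the parameters, uniformly over $\pi_e$. The bound follows. ∎

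## Appendix B: Auxiliary Lemmas

### Proof of Lemma 1

A type is a polynomial function of $D$ free parameters. These parameters are recovered from a positive type as marginals and ratios of marginals. So $\mathcal Y_+$ is a manifold of dimension $D$, and $\mathcal Y$ is irreducible of dimension $D$. The same holds for the graph of $F_w$. Both closures are cones, because $y$ and $F_w$ are linear in $m$.

To find the span, consider the arrays $f(k,a,r,j)=\pi_k(a)\rho_a(r)\phi_a(j)$. Suppose a linear form with coefficients $c(k,a,r,j)$ vanishes on all of them. By continuity we may take $\pi_k$, $\rho_a$ and $\phi_a$ to be point masses at $a_k$, $r_a$ and $j_a$. Then
$$\sum_kc(k,a_k,r_{a_k},j_{a_k})=0.$$
Changing a single $a_k$ shows that $c(k,a,r,j)=c(k,b,r',j')$ whenever $a\ne b$. Hence $c$ depends only on $k$, and its $K$ values sum to zero. Conversely, every such form vanishes on the arrays $f$.

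The arrays $f$ therefore span a space of dimension $KARd-(K-1)$. This gives $N=d(KARd-K+1)$, and $N-D$ equals (2).

Finally, let $R\ge2$ and $w_a>0$. As $\pi_k(a)\to0$ for all $k$, the limit of $y$ does not depend on $\rho_a$, while the limit of $F_w(y)$ does. So $F_w$ is not the restriction of a linear function, and its graph spans one more dimension. ∎

### Proof of Lemma 2

We may ignore $\Gamma_0$. The normalized configurations form a level set of the map $\big((\mathbf 1^\top o_u)_u,\sum_um_u\big)$. Let $G$ be either group. At a normalized configuration where $M$ has rank $d$, the derivative of this map along the orbit of $G$ is onto. The action map from $G\times\Theta$ to configurations is therefore a submersion outside a null set, and preimages of null sets under it are null.

Let $\mathcal B\subset\Theta$ be the set where the property fails. By invariance, $G\times\mathcal B$ lies in the preimage of a null set. Hence $\mathcal B$ is null. ∎

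### Proof of Lemma 3

For $\varepsilon\in[0,1]$, form $\theta_\varepsilon$ by replacing each of $\Gamma_0$, $o_u$ and $\phi_{u,a}$ with $\varepsilon$ times itself plus $1-\varepsilon$ times the uniform law. For $\varepsilon>0$, the map $\theta\mapsto\theta_\varepsilon$ is a diffeomorphism onto an open subset of $\Theta$. It transforms $(\Psi,\Gamma_0)$ by an invertible linear map that does not depend on $\theta$.

At $\varepsilon=0$, the modes and observations are independent and uniform. Under $\pi_e$, the action $a_t$ is then independent of $u_t$, and its law $\sigma_t$ does not depend on $\theta$. Also $P^e(u_t=u)=\mathbf 1^\top m_u/d$. Setting $w=d^{-1}\sum_{t=0}^L\gamma^t\sigma_t$, we obtain
$$v(\pi_e;\theta_0)=\bar F_w(\theta).\tag{11}$$
Moreover, $v(\pi_e;\theta_\varepsilon)$ is a polynomial in $(\varepsilon,\theta)$.

*Claim 1.* The images of $\mathrm d\Psi$ and $\mathrm d(\Psi,\bar F_w)$ are sums of tangent spaces to cones. They are unchanged by rescaling the individual $o_u$ and $m_u$, so by Lemma 2 the rank inequality holds almost everywhere on $\Theta$. Choose such a $\theta$ at which the map $(\Psi,\Gamma_0)$ on $\Theta$ also has its maximal rank $\varrho$.

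Take a direction that annihilates $\Psi$ but not $\bar F_w$, and keep $\Gamma_0$ fixed. The rescalings $(\lambda_uo_u,m_u/\lambda_u)$ change neither function, so we can arrange $\mathbf 1^\top\dot o_u=0$. Then $\sum_u\dot m_u=0$, since this sum is a marginal of $\dot\Psi$. The direction is now tangent to $\Theta$.

By (11), the derivative of $v(\pi_e;\theta_\varepsilon)$ in this direction is nonzero for small $\varepsilon>0$. So the polynomial map $(\Psi,\Gamma_0,v(\pi_e))$ has rank $\varrho+1$ at $\theta_\varepsilon$, and hence almost everywhere.

At each such point $(\Psi,\Gamma_0)$ has locally constant rank $\varrho$. Its fiber is locally a manifold, on which $v(\pi_e)$ has nonzero differential. All models in this fiber have the same logged law, and their values fill an interval.

*Claim 2.* Suppose $\bar F_w(\theta')\ne\bar F_w(\theta)$. By (11), $v(\pi_e;\theta'_\varepsilon)\ne v(\pi_e;\theta_\varepsilon)$ for some $\varepsilon>0$, while the two models have the same $(\Psi,\Gamma_0)$. By continuity this persists as $\theta$ varies in a neighborhood. The image of that neighborhood under $\theta\mapsto\theta_\varepsilon$ is the required open set. ∎
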